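# Worst-Case Packet Loss of Interleaved Regulators with Bounded Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interleaved regulator reshapes many flows in one FIFO queue. Thomas and Le Boudec showed that its delay can be unbounded after a non-FIFO system, however small the jitter $J$ of that system. The IEEE standard bounds the delay by discarding packets. We ask what long-run fraction of a flow an order-preserving regulator with bounded delay must discard in the worst case, when $J$ is at most half the smallest packet interval $I$.

Suppose first that flows that arrive conformant must have zero loss ratio. With three identical contracts and two suitable packet sizes, the answer is exactly $1/2$, even for a randomized regulator that knows the future. With one packet size per flow, buckets of $B$ packets and at least four flows of interval $I$, the optimal expected loss is exactly $\min(1,J/g)/(B+1)$, where $g$ is the greatest common divisor of the packet intervals.

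Suppose next that conformant flows may lose a fraction $\varepsilon$. With one packet size per flow and at least $2B+5$ flows of interval $I$, the optimum is of order $J/I$ for $\varepsilon>J/I$. Below any fixed fraction of this threshold, it is determined, up to constant factors in the loss and in $\varepsilon$, by an approximate common divisor of the intervals.

## I. Introduction

Time-sensitive networks use traffic regulators to restore the contract of each flow at each hop. The interleaved regulator (IR) does so for a whole aggregate with one first-in, first-out (FIFO) queue [2], [3]. It is standardized as Asynchronous Traffic Shaping [4].

The IR does not increase the worst-case delay of a FIFO system that precedes it. Thomas and Le Boudec [1] showed how fragile this property is. Their adversary, Spring, uses three flows and an arbitrarily small jitter to make the delay of the IR grow forever. They deduced that no service curve explains the IR.

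These results concern a lossless regulator, whereas the standard discards packets that would wait too long. Spring adds less than the jitter $J$ to the delay in each period. One might therefore hope that a loss ratio of order $J/I$, where $I$ is the packet interval, removes the instability. One would also like this loss to fall only on flows that violate their contract at the regulator's input. We call the other flows *innocent*.

In this paper, we determine how much loss the instability can withstand, and we find that these two wishes are in general incompatible. We consider all order-preserving regulators with bounded delay, for $0<J\le I/2$. Our contributions are:

- With three identical contracts and two suitable packet sizes, a regulator that spares innocent flows must discard half of some flow. The rule of the standard attains this bound (Theorem 1).
- With one packet size per flow, buckets of $B$ packets and three flows of the smallest interval, a deterministic online regulator that spares innocent flows must discard a fraction $1/(B+1)$. The standard's rule again attains it (Theorem 2).
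- With four such flows, the optimum over all regulators that spare innocent flows is $\min(1,J/g)/(B+1)$ in expectation, where $g$ is the greatest common divisor of the intervals (Theorem 3).
- With $2B+5$ such flows, we obtain, up to constants, the trade-off between the loss of innocent flows and the loss of the others, on both sides of a sharp threshold at $J/I$ (Theorem 4).

Section II gives the background, Section III the related work and Section IV the model. Section V treats regulators that spare innocent flows, and Section VI those that do not. Section VII concludes.

## II. Background

### A. Leaky-Bucket Contracts

A flow with packet sizes $\ell_1,\ell_2,\dots$ and instants $t_1\le t_2\le\dots$ *conforms* to the leaky-bucket curve $\gamma_{r,b}$ if

$$\sum_{p=i}^{k}\ell_p\le b+r(t_k-t_i)\qquad\text{for all } i\le k.\tag{1}$$

Equivalently, each packet finds enough tokens in a bucket of capacity $b$ that starts full and refills at rate $r$.

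### B. The Interleaved Regulator and Its Discard Rule

The IR has one bucket per flow. It releases a packet at the first instant at which the packet has arrived, its predecessors have left, and its bucket holds enough tokens.

The standard adds a *maximum residence time* $M$ [4]; see also [5, §II-A]. A packet whose release would come more than $M$ after its arrival is discarded. It consumes no tokens and blocks no other packet. We call this device the *timeout IR*.

## III. Related Work on Instability and Loss

Le Boudec [3] proved that the IR releases each packet no later than any other lossless FIFO regulator. Hence Spring [1, Thm. 3] defeats every lossless order-preserving regulator. Related instabilities arise from nonideal clocks [6] and from packet elimination [7]. Jiang [8] bounds the delay of an interleaved length-rate-quotient shaper when the ratios of input rate to shaping rate sum to at most one.

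The closest work on loss is by Lübeck et al. [5]. They simulate Spring with a finite residence time and observe that unbounded delay turns into recurring drops. For a single flow, Chang, Cruz, Le Boudec and Thiran [9] found the regulator that minimizes loss under delay and buffer limits. In our setting, a flow with its own queue needs no loss at all [1, Thm. 1]. We know of no earlier bound on the loss ratio that a shared queue makes unavoidable.

We borrow several ideas. From Spring we take the pair of packets that jitter brings too close together, and the passing of its delay to other flows through the queue. Our upper bounds use time frames, as in stop-and-go queueing [10], with a random version of the classical grid-shifting technique [11]. A lattice theorem of Håstad [12] connects the two sides.

The literature leaves two questions. How much must a shared queue discard to keep its delay bounded? Can the discards be confined to flows that arrive non-conformant?

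## IV. System Model and Notations

There are finitely many flows. Each flow $f$ conforms to $\gamma_{r_f,b_f}$ at its source. It then crosses a lossless, FIFO-per-flow system whose delay lies in $[0,J]$, with $J>0$, and enters the regulator.

A *trajectory* is a packet sequence at the regulator's input that can arise in this way. As in [1], packets may arrive simultaneously, and their order is part of the trajectory. A flow is *innocent* in a trajectory if it satisfies (1) at the regulator's input.

**Definition 1 (Single-queue regulator).** A single-queue regulator discards some packets and releases the others so that:

1. kept packets leave in their order of arrival;
2. the kept packets of each flow $f$ conform to $\gamma_{r_f,b_f}$;
3. each kept packet has a delay in $[0,M]$, for some finite constant $M$.

The constant $M$ can be arbitrarily large. The regulator may be randomized and may know the whole trajectory. It is *online* if its releases up to any time $t$ depend only on the arrivals up to $t$ and on its random choices. The trajectory does not depend on these choices.

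**Definition 2 (Loss guarantee).** The *loss ratio* of a flow is

$$\limsup_{N\to\infty}\frac1N\,\mathbb E[\text{number of discards among its first } N \text{ packets}],$$

or zero if the flow is finite. A regulator *guarantees* $(\lambda,\varepsilon)$ if, in every trajectory, all flows have loss ratio at most $\lambda$ and all innocent flows have loss ratio at most $\varepsilon$. We write $\Lambda(\varepsilon)$ for the infimum of the $\lambda$ such that some single-queue regulator guarantees $(\lambda,\varepsilon)$.

From Section V-B onward, we use the **fixed-size setting**. All packets of $f$ have size $L_f$, and $b_f=BL_f$ for a common integer $B\ge1$. The *interval* of $f$ is $I_f=L_f/r_f$, and (1) becomes

$$t_k-t_i\ge (k-i+1-B)I_f.\tag{2}$$

The distinct intervals are $I=I_1<\dots<I_K$. We set $\delta=J/I$ and assume $\delta\le1/2$. We denote by $g$ the largest real number of which all intervals are integer multiples. If there is none, then $g=0$ and $J/g=+\infty$.

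The main text gives the intuition for each result. The formal proofs are in Appendix B.

## V. Limits of Regulators That Spare Innocent Flows

We first strengthen the instability result of [1] in its own setting. We then ask whether fixed packet sizes and randomization help.

### A. Half of a Flow Must Be Discarded

The rule of the standard provides the benchmark.

**Proposition 1.** For every $M\ge0$, the timeout IR discards no packet of an innocent flow. If all packet sizes of a flow $f$ lie in $[r_fJ,\ b_f/B]$ for an integer $B\ge1$, it discards at most $N/(B+1)$ of the first $N$ packets of $f$.

This bound improves neither with a small jitter nor with a long residence time. Yet it can be the best possible.

**Theorem 1.** Consider three flows with the same contract $\gamma_{r,b}$. Let $I=b/r$ and $0<J\le I/2$, and allow the packet sizes $b$ and $b-rJ$. Then $\Lambda(0)=1/2$, and the timeout IR is optimal.

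*Intuition.* The pattern of Table I repeats with period $3I-J$. Flows $f_1$ and $f_2$ are innocent. Flow $f_1$ uses its contract fully, so it never sheds any delay that it has acquired. Whenever both packets of $f_3$ are kept, they create an extra delay $J$, which $f_2$ hands to $f_1$. If no innocent packet is discarded, this can happen at most $M/J$ times.

**Table I. One round of the trajectory of Theorem 1**

| Instant | Packets in order of arrival (size) |
|---|---|
| $t$ | $f_1\ (b)$, $f_3\ (b)$ |
| $t+I-J$ | $f_1\ (b-rJ)$, $f_3\ (b)$, $f_2\ (b)$ |
| $t+2I-J$ | $f_2\ (b)$, $f_1\ (b)$ |

### B. Fixed Packet Sizes and Deterministic Regulators

**Theorem 2.** In the fixed-size setting, assume that at least three flows have interval $I$. If a deterministic online single-queue regulator guarantees $(\lambda,0)$, then $\lambda\ge 1/(B+1)$. Hence, for every $M$, the worst-case loss ratio of the timeout IR is exactly $1/(B+1)$.

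*Intuition.* One innocent flow carries the accumulated delay. The jittered flow sends $B+1$ packets slightly too fast, and a second innocent flow starts right behind them. If all $B+1$ packets are kept, the second flow carries a larger delay and takes over from the first.

### C. The Optimal Loss over All Regulators

**Theorem 3.** In the fixed-size setting, assume that at least four flows have interval $I$. Then

$$\Lambda(0)=\frac1{B+1}\min\left(1,\frac Jg\right).$$

For any number of flows, this loss ratio is guaranteed by an online regulator, randomized if $J<g$, that has delay at most $g$ and never discards a packet of an innocent flow.

For example, take $B=1$ and $J=1\,\mu$s. If all intervals are $1000\,\mu$s, the optimal loss is $0.05\%$. Adding one flow of interval $1001\,\mu$s raises it to $50\%$.

*Intuition.* For the upper bound, we cut time into frames of length $g$ with a random origin and hold each packet until the end of its frame. The packet is then released if tokens permit and discarded otherwise. Jitter matters only when it moves a packet across a frame boundary.

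For the lower bound, we use an adversary that we call *Ratchet*. It writes $g$ as an integer combination of the intervals. The positive and negative terms define two chains of packets whose nominal durations differ by $g$. The longer chain is compressed by $j=\min(J,g)$. Keeping it intact adds $j$ to the delay. Breaking it removes at most $g-j$, because the other chain is still in the queue. So it must be broken in a fraction $j/g$ of the rounds.

In Ratchet, the jittered flow may send rarely, and ties are ordered adversarially. Neither feature is needed in the following case.

**Proposition 2.** In the fixed-size setting with $B=1$, consider three flows of interval $I$ and one of interval $I'$, with $I'/I$ irrational. There is a trajectory in which every source is strictly periodic at its contract rate and three flows are innocent. In this trajectory, any single-queue regulator that keeps all packets of these three flows gives the fourth a loss ratio of at least $1/2$.

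## VI. Regulators That May Discard from Innocent Flows

We now allow innocent flows a loss ratio $\varepsilon>0$. The greatest common divisor is replaced by an approximate one.

**Definition 3.** For $\varepsilon>0$, let $g_\varepsilon$ be the largest $F$ for which there are positive integers $q_1,\dots,q_K$ with

$$(1-\varepsilon)I_k\le q_kF\le I_k\qquad\text{for all }k.$$

The maximum exists, because the admissible values form a closed subset of $(0,I]$ that contains all small $F$. It is nondecreasing in $\varepsilon$ and equals $I$ for $\varepsilon\ge1/2$.

### A. The Trade-Off

**Theorem 4.** In the fixed-size setting, assume that at least $2B+5$ flows have interval $I$.

1. For every $\varepsilon$, $\Lambda(\varepsilon)\ge\delta/(B+1)$. For $\varepsilon>\delta$, $\Lambda(\varepsilon)\le\delta$.
2. For every $\eta\in(0,1)$, there are $c,C>0$ that depend only on $K$, $B$ and $\eta$ such that, for $0<\varepsilon\le(1-\eta)\delta$,

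$$c\,\min\left(1,\frac J{g_{C\varepsilon}}\right)\le\Lambda(\varepsilon)\le 2\min\left(1,\frac J{g_{\varepsilon/2}}\right).$$

The upper bounds hold for any number of flows and use randomized online regulators.

*Intuition.* A regulator can stretch all gaps slightly and recover the accumulated delay by occasionally discarding everything. With a budget $\varepsilon>\delta$, this absorbs the jitter. With a smaller budget, it absorbs only the error of an approximate divisor, which then serves as the frame length.

Conversely, Ratchet needs an integer combination of the intervals that has a small positive value. Its chains must also be short enough that a loss ratio $\varepsilon$ cannot cancel this value. Lattice duality shows that such a combination exists unless there is a long frame. Thus the regulator and the adversary meet, up to constants, for every set of intervals.

### B. Consequences

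We write $\asymp$ for equality up to factors that depend only on $K$ and $B$.

**Corollary 1.** Under the assumptions of Theorem 4:

1. If $g=I$, then $\Lambda(\varepsilon)=\delta/(B+1)$ for every $\varepsilon$.
2. If $g=0$ and the flows are fixed, then $\Lambda(1)/\delta\to1$ as $J\to0$.
3. If $K\ge2$ and $I_k=2^{(k-1)/K}I$, then for $0<\varepsilon\le\delta/2$,

$$\Lambda(\varepsilon)\asymp\min\left(1,\frac{\delta}{\varepsilon^{1-1/K}}\right).$$

Large buckets therefore divide the loss by $B+1$ when the intervals are equal, but bring no first-order gain when they are incommensurable. Item 3 shows the threshold: $\Lambda(2\delta)\asymp\delta$, whereas $\Lambda(\delta/2)\asymp\delta^{1/K}$. Table II summarizes the results.

**Table II. Optimal worst-case loss ratio, under the assumptions of Theorems 1–4**

| Packet sizes | Innocent loss | Regulators | Optimal loss |
|---|---|---|---|
| $b$ and $b-rJ$ | $0$ | all | $1/2$ |
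| fixed | $0$ | deterministic online | $1/(B+1)$ |
| fixed | $0$ | all | $\min(1,J/g)/(B+1)$ |
| fixed | $0<\varepsilon\le(1-\eta)\delta$ | all | between $c\min(1,J/g_{C\varepsilon})$ and $2\min(1,J/g_{\varepsilon/2})$ |
| fixed | $\varepsilon>\delta$ | all | between $\delta/(B+1)$ and $\delta$ |

## VII. Conclusion

The instability found by Thomas and Le Boudec cannot in general be repaired by rare discards from the offending flow. If innocent flows are spared, it can withstand any loss ratio below one half, for arbitrarily small jitter. In the settings of Theorems 1 and 2, no deterministic online rule that spares them improves on the standard's worst case.

With fixed packet sizes, a smaller loss is possible through randomization when the intervals have a common divisor larger than the jitter, or through discards from innocent flows. We have not determined the constants of Theorem 4, nor the optimal loss for $J>I/2$.

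## Appendix A. Formal Notations for the Proofs

This appendix concerns the fixed-size setting.

### A. Legs

A *leg* of flow $f$ with $p\ge1$ steps consists of $B$ *opening* packets at an instant $s$ and one packet at each of $s+I_f,\dots,s+pI_f$. It runs from $s$ to $s+pI_f$ and satisfies (2).

For $0<j\le J$, a *short leg* of a flow of interval $I$ consists of $B$ opening packets at $s$ and one packet at $s+I-j$. It arises from a one-step leg sent at $s-j$ whose opening packets are delayed by $j$. In trajectories made of legs and short legs, no other packet is delayed upstream. Among simultaneous arrivals, opening packets come last.

We use the following *gap rule*: consecutive blocks that each satisfy (2), separated by gaps of at least $BI_f$, together satisfy (2). Indeed, $N_1$ and $N_2$ consecutive packets on the two sides of a gap span at least

$$(N_1-B)I_f+BI_f+(N_2-B)I_f=(N_1+N_2-B)I_f,$$

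and induction covers several gaps. In particular, a flow may send short legs whose starts are at least $(B+1)I$ apart.

### B. The Lag

Fix a trajectory made of legs and short legs, and an outcome of the regulator's random choices. A packet *precedes* $t$ if it arrives before $t$, or if it arrives at $t$ and is not an opening packet. These packets form a prefix of the arrival order.

Let $\varphi(t)$ be the maximum of $t$ and the release times of the kept packets that precede $t$. Every other kept packet is released no earlier than $\varphi(t)$. The *lag* $w(t)=\varphi(t)-t$ lies in $[0,M]$.

**Lemma 1.** Let $s\le t$.

1. We have $w(t)\ge w(s)-(t-s)$.
2. If a leg of $f$ runs from $s$ to $t$ and loses $k$ packets, then $w(t)\ge w(s)-kI_f$.
3. If a short leg runs from $s$ to $t$ and loses $k$ packets, then $w(t)\ge w(s)+j-kI$.

*Proof.* Item 1 holds because $\varphi$ is nondecreasing. All packets of a leg precede $t$ and none precedes $s$. Its $B+p-k$ kept packets are therefore released in $[\varphi(s),\varphi(t)]$. By (2), $\varphi(t)-\varphi(s)\ge(p-k)I_f$, which is trivially true if none is kept. Subtracting $t-s=pI_f$ gives item 2. For item 3, use $p=1$ and $t-s=I-j$. ∎

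## Appendix B. Formal Proofs

### A. Proof of Proposition 1

Fix a flow with contract $\gamma_{r,b}$, arrival times $a_i$ and sizes $\ell_i$. Let $y_i$ be the level of its bucket at time $a_i+M$, counting only the debits of its packets $1,\dots,i-1$. All earlier kept packets, of any flow, leave by $a_i+M$. So packet $i$ is discarded if and only if $y_i<\ell_i$.

Debiting a packet before $a_i+M$ leaves at least as many tokens afterward as debiting it at $a_i+M$. Hence $y_1=b$ and

$$y_{i+1}\ge\min\left(b,\ y_i-\ell_i\mathbf 1_{\{i\text{ kept}\}}+r(a_{i+1}-a_i)\right).$$

Split the packets into runs, starting a new run whenever $y_i=b$. For a packet $k$ in the run that starts at $i$,

$$y_k-\ell_k\ge\Big[b+r(a_k-a_i)-\sum_{p=i}^k\ell_p\Big]+V,$$

where $V$ is the volume discarded among packets $i,\dots,k-1$.

For an innocent flow, the bracket is nonnegative and nothing is discarded. For any flow, it is at least $-rJ$, by (1) at the source. Under the size assumption, one discard makes $V\ge rJ$, so a run has at most one discard. Moreover, the bracket is nonnegative for the first $B$ packets of a run. Each discard thus comes after $B$ kept packets of its own run. ∎

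### B. Proof of Theorem 1

Since $b-rJ\ge rJ$, Proposition 1 with $B=1$ gives $\Lambda(0)\le1/2$.

For the converse, let $T=3I-J$ and start round $k\ge1$ of Table I at $t=kT$. Each packet of $f_1$ of size $\ell$ arrives $\ell/r$ after the previous one, and the packets of $f_2$ are at least $I$ apart. Both flows are innocent and are given no upstream delay. Flow $f_3$ is sent at $t-J$ and $t+I-J$, which conforms, and its first packet is delayed by $J$.

Let $d_k\in[0,M]$ be the delay of the first packet of $f_1$ in round $k$, or $0$ if it is discarded. Call round $k$ *clean* if its packets of $f_1$ and $f_2$ and the next packet of $f_1$ are all kept. Call it *intact* if both its packets of $f_3$ are kept.

In a clean round, the four packets of $f_1$ have total size $4b-rJ$. By (1), their releases span at least $T$, so $d_{k+1}\ge d_k$.

If the round is also intact, three pairs follow one another behind the first packet of $f_1$: that of $f_3$, that of $f_2$, and the last two of these four packets of $f_1$. Each pair spans at least $I$ at the output. Since $3I=T+J$, we get $d_{k+1}\ge d_k+J$. In all cases,

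$$d_{k+1}-d_k\ge J\,\mathbf 1_{\{\text{intact}\}}-(M+J)\,\mathbf 1_{\{\text{not clean}\}}.$$

Sum over $R$ rounds and take expectations. If $f_1$ and $f_2$ have loss ratio zero, the expected number of rounds that are not clean is $o(R)$. So is the expected number of intact rounds. Hence $f_3$ loses in expectation at least $R-o(R)$ of its first $2R$ packets. ∎

### C. Proof of Theorem 2

Choose an integer $P>M/I$. One flow $v$ sends short legs with $j=J$. Two others, the *carrier* and the *candidate*, send legs. The carrier starts a leg at time $0$, and the first round starts at time $I$.

In a round that starts at $t$, flow $v$ sends a short leg from $t$ to $t'=t+I-J$, and the candidate starts a leg at $t'$. The round is a *success* if all $B+1$ packets of $v$ are kept.

- After a success, the carrier ends its leg at $t+(P+1)I$ and the candidate continues. They exchange roles, and the next round starts at $t'+(P+1+B)I$.
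- Otherwise, the candidate ends its leg at $t'+PI$ and the carrier continues. The next round starts at $t+(P+1+B)I$.

The two continuations agree up to $t'+M$. The regulator is deterministic and online, so the outcome is determined by then. This defines one packet sequence. By the gap rule, it is a trajectory in which the two flows other than $v$ are innocent.

Consider a success, and let $s$ be the start of the carrier's current leg. The part of this leg from $s$ to $t$ is itself a leg. If it loses $k$ packets, Lemma 1 gives $w(t')\ge w(s)+J-kI$. The instant $t'$ is the start of the next carrier's leg, so these inequalities telescope. After $R$ rounds,

$$J\cdot(\text{number of successes})\le M+I\cdot(\text{number of discards from the two innocent flows}).$$

Both flows are infinite and send $O(R)$ packets in $R$ rounds. The right side is therefore $o(R)$. Hence $v$ loses at least $R-o(R)$ of its first $(B+1)R$ packets. Proposition 1 gives the matching bound for the timeout IR. ∎

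### D. The Ratchet Adversary

For $n\in\mathbb Z^K$, write $x(n)=\sum_k n_kI_k$ and $|n|=\sum_k|n_k|I_k$.

**Lemma 2.** Let $x=x(n)>0$. Let $m\ge1$ be an integer, and let $0<j\le J$ with $mj\le x$. Assume that at least $3+\min(m,2B+2)$ flows have interval $I$. If a single-queue regulator guarantees $(\lambda,\varepsilon)$, then

$$(B+1)\,x\,\lambda\ \ge\ j-\varepsilon I-\frac{9B\varepsilon|n|}{m}.\tag{3}$$

*Proof.* Choose distinct flows as follows: one flow $h_k$ of each interval $I_k$, two flows $u,u'$ of interval $I$, and $\min(m,2B+2)$ *jittered* flows of interval $I$. The remaining flows are silent. Set $p_1=n_1-m$, $p_k=n_k$ for $k\ge2$, and $P=\lceil B|n|/I\rceil$.

A round that starts at $t_0$ has three parts. Within each part, each leg starts when the previous one ends.

- The *first chain* starts at $t_0$. It has $m$ short legs, sent by the jittered flows in rotation, followed by a leg of $h_k$ with $p_k$ steps for each $k$ with $p_k>0$. It ends at $t_1$.
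- The *second chain* also starts at $t_0$. It has a leg of $h_k$ with $|p_k|$ steps for each $k$ with $p_k<0$. It ends at $t_2$, with $t_2=t_0$ if it is empty.
- The *rest* starts at $t_1$. It has a leg of $u$ and then a leg of $u'$, each with $P$ steps. It ends at $t_3$.

The first round starts at time $J$, and an identical round starts at $t_3$. By construction,

$$t_1-t_2=m(I-j)+\sum_kp_kI_k=x-mj\ge0.$$

*This is a trajectory.* We have $I\le|n|$, and $I_k\le|n|$ whenever $p_k\ne0$. So $PI\ge BI_f$ for every active flow $f$. Consecutive legs of $h_k$, of $u$ or of $u'$ are at least $PI$ apart. By the gap rule, these flows are innocent. The starts of two short legs of the same flow are at least $(2B+2)(I-j)$ apart within a round, and at least $2PI$ apart across rounds. Both values are at least $(B+1)I$.

*Effect of one round.* Let $Y$ be the number of discards from jittered flows in the round. Give each packet of an innocent flow $f$ the weight $I_f$, and let $Z$ be the weight discarded in the round. If $Y=0$, Lemma 1 along the first chain and the rest gives $w(t_3)-w(t_0)\ge mj-Z$. In any case, Lemma 1 along the second chain, the interval $[t_2,t_1]$ and the rest gives $w(t_3)-w(t_0)\ge mj-x-Z$. Therefore

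$$w(t_3)-w(t_0)\ge mj-xY-Z.\tag{4}$$

*Averaging.* A round contains $(B+1)m$ packets of jittered flows. The total weight of its innocent packets is

$$\sum_{k:\,p_k\ne0}(B+|p_k|)I_k+2(B+P)I\ \le\ B(|n|+I)+|n|+mI+2BI+2(B|n|+I),$$

which is at most $mI+9B|n|$. Sum (4) over $R$ rounds, take expectations, divide by $R$ and let $R\to\infty$. Since $w$ is bounded,

$$0\ge mj-x\lambda(B+1)m-\varepsilon(mI+9B|n|).$$

This is (3). ∎

### E. Proof of Theorem 3

*Lower bound.* The values $x(n)$ form the group $g\mathbb Z$ if $g>0$, and a dense subgroup of $\mathbb R$ otherwise. Choose $x=g$ in the first case and $0<x\le J$ in the second. Lemma 2 with $m=1$, $j=\min(J,x)$ and $\varepsilon=0$ gives $(B+1)\lambda\ge\min(1,J/g)$.

*Upper bound.* If $J\ge g$, use Proposition 1 with $M=0$. Otherwise, use the following lemma with $F=g$.

**Lemma 3.** Suppose that every interval is an integer multiple of $F$. There is a randomized online single-queue regulator, with delay at most $F$, that never discards from an innocent flow. In expectation, it discards at most $NJ/((B+1)F)$ of the first $N$ packets of any flow.

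*Proof.* Draw $\theta$ uniformly in $[0,F)$. Let $[t]$ be the first point of $\theta+F\mathbb Z$ at or after $t$. This rounding is nondecreasing. It commutes with minimum, maximum and the addition of multiples of $F$. Also, $\mathbb E([t])=t+F/2$.

A packet that arrives at $a$ is released at $[a]$ if its bucket then holds enough tokens, and is discarded otherwise. Simultaneous packets are treated in arrival order. This satisfies Definition 1.

Fix a flow $f$ with arrival times $a_i$. Define quantities that do not depend on $\theta$ by $\tau_0=-\infty$ and

$$\tau_i'=\max(\tau_{i-1},a_i)+I_f,\qquad \tau_i=\min(\tau_i',\,a_i+BI_f),\qquad\Delta_i=\tau_i'-\tau_i\ge0.$$

The sequence $\tau_i$ is nondecreasing.

*Packet $i$ is discarded with probability at most $\Delta_i/F$.* Let $\sigma_i$ be the instant at which the bucket would be full again after packet $i$ is treated, with $\sigma_0=-\infty$. Packet $i$ is kept if and only if

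$$\max(\sigma_{i-1},[a_i])+I_f\le[a_i]+BI_f.$$

If it is kept, $\sigma_i$ equals the left side. Otherwise, $\sigma_i=\sigma_{i-1}$.

By induction, $\sigma_i\le[\tau_i]$. Indeed, for a kept packet, $\sigma_i\le\min([\tau_i'],[a_i]+BI_f)=[\tau_i]$. For a discarded one, $\sigma_i\le[\tau_{i-1}]\le[\tau_i]$.

A discard thus implies $[\tau_i']>[a_i]+BI_f\ge[\tau_i]$. The difference $[\tau_i']-[\tau_i]$ is a nonnegative multiple of $F$ with mean $\Delta_i$. Markov's inequality gives the claim.

*The sum of the $\Delta_i$.* Split the first $N$ packets into runs, starting a new run whenever $\tau_{i-1}\le a_i$. In the run that starts at $i$,

$$\tau_k=a_i+(k-i+1)I_f-\sum_{p=i}^k\Delta_p.$$

If $\Delta_k>0$, then $\tau_k=a_k+BI_f$, and hence

$$0<\sum_{p=i}^k\Delta_p=(k-i+1-B)I_f-(a_k-a_i)\le J.$$

The last inequality is (2) at the source. Positivity is impossible for an innocent flow, and for any flow it requires $k-i+1\ge B+1$. So each run contributes at most $J$, and only runs of at least $B+1$ packets contribute. Thus $\sum_{i\le N}\Delta_i\le NJ/(B+1)$. ∎

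### F. Proof of Proposition 2

For $k\ge1$, the $k$-th packets of three flows $u$, $u'$ and $h$ are sent, and arrive, at $kI$, $kI-J/2$ and $kI'$. The fourth flow $v$ sends at $kI-3J/4$. Its packets are delayed by $J$ for even $k$ and by $0$ for odd $k$.

Fix an outcome in which all packets of $u$, $u'$ and $h$ are kept. By (2), the delays of each of these flows are nondecreasing. They are bounded, so they converge.

Since $I'/I$ is irrational, packets of $h$ arrive arbitrarily shortly before, and arbitrarily shortly after, packets of $u$, at arbitrarily late times. Order preservation forces the limits for $h$ and $u$ to be equal. The same holds for $h$ and $u'$.

The time between the releases of packet $2k$ of $u$ and packet $2k+1$ of $u'$ therefore tends to $I-J/2<I$. Packets $2k$ and $2k+1$ of $v$ arrive strictly between these two packets. By (2), one of them is discarded for every large $k$. Fatou's lemma gives the bound in expectation. ∎

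### G. A Duality Lemma

Let $\|a\|_{\mathbb Z}$ be the distance from $a$ to the nearest integer. Set $H=6K^2+1$ and $C_K=4H\sqrt K$. We use the following theorem.

**Theorem (Håstad [12]).** For every full-rank lattice $\mathcal L\subset\mathbb R^K$ and every $z\in\mathbb R^K$, there is a nonzero vector $\xi$ in the dual lattice with

$$\operatorname{dist}(z,\mathcal L)\le H\,\frac{\|\langle\xi,z\rangle\|_{\mathbb Z}}{\|\xi\|_2}.$$

**Lemma 4.** If $0<\zeta<1/C_K$, there is a nonzero $n\in\mathbb Z^K$ with

$$\zeta|n|\le x(n)\le C_K\,g_{C_K\zeta}.$$

*Proof.* Let $x^*$ be the least value of $x(n)$ over the nonzero $n$ with $x(n)\ge\zeta|n|$. It exists and is positive, because $(1,0,\dots,0)$ qualifies and only finitely many qualifying vectors have $x(n)\le I$. By symmetry, every nonzero $n$ satisfies

$$|x(n)|<\zeta|n|\qquad\text{or}\qquad|x(n)|\ge x^*.\tag{5}$$

It suffices to show that $g_{C_K\zeta}\ge x^*/C_K$.

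Let $\Gamma=\{(q_k/I_k)_k: q\in\mathbb Z^K\}$ and $\mathbf 1=(1,\dots,1)$. Set $s=H/x^*$ and $\kappa=2H\zeta<1$. Let $U$ be the symmetric linear map that multiplies $\mathbf 1$ by $\kappa$ and fixes the vectors orthogonal to $\mathbf 1$. We apply Håstad's theorem to $\mathcal L=U\Gamma$ and $z=U(s\mathbf 1)$.

The dual vectors are $\xi=U^{-1}(n_kI_k)_k$ with $n\in\mathbb Z^K$. They satisfy

$$\langle\xi,z\rangle=s\,x(n),\qquad\|\xi\|_2\ge\frac1{\sqrt K}\max\left(|n|,\frac{|x(n)|}\kappa\right).$$

In the first case of (5), the ratio $\|\langle\xi,z\rangle\|_{\mathbb Z}/\|\xi\|_2$ is at most $\sqrt K s\zeta$. In the second case, it is at most $\sqrt K\kappa/(2x^*)$, which also equals $\sqrt Ks\zeta$. Hence some $y=(q_k/I_k)_k\in\Gamma$ satisfies

$$\|U(y-s\mathbf 1)\|_2\le H\sqrt K s\zeta.$$

Write $y=s'\mathbf 1+y^\perp$ with $y^\perp$ orthogonal to $\mathbf 1$. Then $|s'-s|\le s/2$ and $\|y^\perp\|_2\le C_K\zeta s/4$. The largest coordinate $y_{\max}$ therefore lies in $[s/2,2s]$, and for every $k$,

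$$y_{\max}-y_k\le C_K\zeta s/2\le C_K\zeta\,y_{\max}.$$

Set $F=1/y_{\max}$. Then $q_kF/I_k=y_k/y_{\max}\in[1-C_K\zeta,\,1]$, and in particular $q_k>0$. So

$$g_{C_K\zeta}\ge F\ge\frac{x^*}{2H}\ge\frac{x^*}{C_K}.\qquad∎$$

### H. Proof of Theorem 4

*Lower bound of item 1.* Let $2B+2$ flows of interval $I$ send, in rotation, an endless chain of short legs with $j=J$. This is a trajectory because $(2B+2)(I-J)\ge(B+1)I$. By Lemma 1, the first $R$ short legs lose at least $(RJ-M)/I$ of their $(B+1)R$ packets. Some flow therefore has loss ratio at least $\delta/(B+1)$.

*Lower bound of item 2.* Set

$$\zeta=\frac{36B\varepsilon}\eta,\qquad C=\frac{36BC_K}\eta,\qquad c=\frac\eta{2C_K(B+1)}.$$

If $C\varepsilon\ge1$, then $g_{C\varepsilon}=I$ and item 1 suffices. Otherwise, take $n$ from Lemma 4. If $x(n)<J$, replace $n$ by an integer multiple with $J\le x(n)<2J$. In both cases, $x=x(n)$ satisfies

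$$\zeta|n|\le x\qquad\text{and}\qquad J\le x\le C_K\max(J,g_{C\varepsilon}).$$

Apply Lemma 2 with $j=J$ and $m=\lfloor x/J\rfloor\ge x/(2J)$. We have $\varepsilon I\le(1-\eta)J$ and $9B\varepsilon|n|/m\le\eta J/2$. Hence $(B+1)\lambda\ge\eta J/(2x)$, which gives the claim.

The upper bounds use one more lemma.

**Lemma 5.** Let $0<\mu<\rho<1$. Suppose that each flow arrives satisfying (2) with $(1-\mu)I_f$ in place of $I_f$. There is a randomized online order-preserving stage that discards each packet with probability $\rho$, has delay at most $\mu BI_K/(\rho-\mu)$, and whose output satisfies (2).

*Proof.* Let $W=(1-\mu)BI_K/(\rho-\mu)$, and draw $\theta$ uniformly in $[0,W)$. Write an arrival time as $\theta+pW+s$, with $p\in\mathbb Z$ and $0\le s<W$. Discard the packet if $s>(1-\rho)W$. Otherwise, release it at $\theta+pW+s/(1-\mu)$.

The discard probability is $\rho$, and the delay is at most $\mu W/(1-\mu)$. Within one cycle, all gaps are divided by $1-\mu$, so (2) holds. The releases of a cycle come at most $(1-\rho)W/(1-\mu)=W-BI_K$ after its start. Order is therefore preserved across cycles, and the gap rule applies. ∎

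*Upper bound of item 1.* For every integer $p\ge1$, we have $pI_f-J\ge p(1-\delta)I_f$. So every trajectory meets the hypothesis of Lemma 5 with $\mu=\delta$. This guarantees $(\rho,\rho)$ for every $\rho\in(\delta,1)$. Let $\rho$ decrease to $\delta$.

*Upper bound of item 2.* Let $F=g_{\varepsilon/2}$, with the integers $q_k$ of Definition 3. If $J\ge F$, use Proposition 1.

Otherwise, run the regulator of Lemma 3 with each interval $I_k$ replaced by $q_kF\le I_k$. Sources remain conformant and innocent flows remain innocent for these shorter intervals. Follow it by an independent stage from Lemma 5, with $\mu=\varepsilon/2$ and $\rho=\varepsilon$.

The composition is an online single-queue regulator with delay at most $F+BI_K$. Innocent flows have loss ratio at most $\varepsilon$. Since $\varepsilon\le\delta\le J/F$, every flow has loss ratio at most

$$\frac J{(B+1)F}+\varepsilon\le\frac{2J}F.\qquad∎$$

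### I. Proof of Corollary 1

*Item 1.* The function $\Lambda$ is nonincreasing. Combine Theorem 3 with item 1 of Theorem 4.

*Item 2.* First, $g_\varepsilon\to0$ as $\varepsilon\to0$. Otherwise the integers $q_k$ of Definition 3 would stay bounded, and a subsequence would yield an exact common divisor.

By Theorem 4, $\Lambda(1)\le\delta$. Fix $\eta\in(0,1)$ and suppose that $\Lambda(1)<(1-\eta)\delta$. Then some regulator gives all flows, innocent or not, a loss ratio below $(1-\eta)\delta$. Item 2 of Theorem 4 yields $\delta\ge c\min(1,J/g_{C\delta})$. This fails once $J$ is so small that $\delta<c$ and $g_{C\delta}<cI$.

*Item 3.* Let $\alpha_k=2^{(k-1)/K}$ and $E(q)=\max_k\|q\alpha_k\|_{\mathbb Z}$. We use two classical facts [13, Ch. II].

- The $\alpha_k$ form a basis of a real number field of degree $K$, with $\alpha_1=1$. Hence there is $c_0>0$ such that $E(q)\ge c_0q^{-1/(K-1)}$ for all integers $q\ge1$.
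- By Dirichlet's theorem, for every real $Q>1$ there is an integer $1\le q\le Q$ with $E(q)\le Q^{-1/(K-1)}$.

Let $0<\varepsilon\le1/2$. Any integers admissible in Definition 3 satisfy $|q_k-q_1\alpha_k|\le4\varepsilon q_1$. The first fact gives $q_1\ge(c_0/(4\varepsilon))^{1-1/K}$. Hence $g_\varepsilon\le I/q_1=O(I\varepsilon^{1-1/K})$. This upper bound also holds for $\varepsilon>1/2$, where $g_\varepsilon=I$.

Conversely, take $q$ from the second fact. By the first, $q\ge c_0^{K-1}Q$. So $\nu=E(q)/q$ is $O(Q^{-K/(K-1)})$, and a choice $Q\asymp\varepsilon^{-(1-1/K)}$ makes $2\nu\le\varepsilon$. Let $q_k$ be the integer nearest to $q\alpha_k$, and let $F=I/(q(1+\nu))$. Then $q_kF/I_k\in[1-2\nu,1]$, so $g_\varepsilon\ge I/(2Q)$.

Thus $g_\varepsilon\asymp I\varepsilon^{1-1/K}$ for $0<\varepsilon\le1/2$. Theorem 4 with $\eta=1/2$ completes the proof. ∎
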